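# Meeting a recruitment deadline in multi-centre clinical trials by opening centres adaptively: asymptotically minimal cost and optimal rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial must recruit $n$ patients by a fixed deadline. Centres may be opened at any time from an unlimited pool. Each recruits as a Poisson process whose rate is drawn independently from a distribution with finite moments, such as a gamma. We find, to second order as $n\to\infty$, the smallest expected number of centres with which the deadline can be met with probability one. Cost is expressed as the excess of recruitment capacity over $n$. When centres start at once and share a known rate, the minimal excess is $(2+o(1))\sqrt n$, attained by holding the forecast about one standard deviation above the target. When they start at once and the rate distribution is unknown, the minimax excess is $(\kappa+o(1))\sqrt n$. The constant $\kappa\in[2\sqrt\pi,\infty)$ comes from an optimal stopping problem, and neither it nor the optimal rule depends on the rate distribution. Policies that restore the forecast to the target at a scheduled first interim analysis, based on a growing sample, have a worst-case excess of order at least $n^{2/3}$. When centres start after random delays whose known, continuous distribution has a positive density at zero, the minimax excess is asymptotic to an explicit multiple of $\sqrt n(\log n)^{3/2}$.

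**Keywords:** Adaptive recruitment; Asymptotic minimax; Multi-centre clinical trial; Optimal stopping; Poisson-gamma model.

## 1 Introduction

Recruitment forecasts are made so that a sponsor can act on them, and the usual response to a predicted shortfall is to open more centres. The timing is difficult. A centre opened early recruits for longer, but the decision rests on little data and its cost cannot be recovered. A centre opened late is more surely needed, but has little time in which to help.

The standard model is that of Anisimov and Fedorov (2007), in which centres recruit as Poisson processes with gamma-distributed rates. Lan et al. (2019) and Urbas et al. (2019) allow the rates to decay. Mountain and Sherlock (2019) show that the error in the fitted parameters does not become negligible for prediction as the trial grows. Its effect is governed by the ratio of remaining to elapsed time, and they correct the prediction intervals accordingly. They note that such a forecast may prompt the opening of new centres, and their discussion raises the issue of uncertain start dates. They do not consider when to open centres or how many.

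Anisimov and Fedorov (2007) calculate how many centres to add at an interim analysis in order to restore a chosen probability of finishing on time. Anisimov and Austin (2022) optimise the allocation of centres at the design stage, and Kouvelis et al. (2017) treat centre opening as an investment problem. Anisimov and Henderson (2026) study forecasting and the adaptive stopping of screening. We know of no result that gives the least cost of meeting a deadline when the rates must be learnt during the trial.

We determine this cost asymptotically in three settings: a known rate, unknown rates, and unknown rates with start-up delays. In each we give a rule that meets the deadline with probability one, together with a matching lower bound over all adaptive policies. Without delays, the optimal rule uses the corrected predictive variance of Mountain and Sherlock, and its threshold depends only on their time ratio. In the Gaussian approximation, it tops up the probability of finishing without further action to a level that rises from $0$ to $\Phi(1)\approx0.84$ over the course of the trial.

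Several ideas are borrowed. The Brownian problem behind Theorems 1 and 2 is a one-sided version, with a hard terminal constraint, of the spaceship problem of Bather and Chernoff (1967). A price inversely proportional to the remaining variance, and the associated square-root boundary, appear in their work. The reduction of such control problems to optimal stopping is due to them and to Karatzas and Shreve (1984). The lower bound in Theorem 3 uses a change of measure in the manner of Lai and Robbins (1985).

Section 2 sets up the problem, Section 3 gives the rules and the theorems, and Section 4 discusses their scope. The longer proofs are in the appendices.

### 1.1 Notations

Time is scaled so that the deadline is $1$. Table 1 lists the main symbols. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $x_+=\max(x,0)$. The letters $k$ and $K$ denote positive constants that do not depend on $n$ and may change between appearances. We write $x_n\asymp y_n$ if $k\le x_n/y_n\le K$. A probability is *negligible* if it is $O(n^{-r})$ for every $r$.

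**Table 1.** Main notations.

| Symbol | Meaning |
|---|---|
| $n$ | recruitment target |
| $N(t)$ | number recruited by time $t$ |
| $u_c,\ \lambda_c,\ d_c$ | opening time, rate and start-up delay of centre $c$ |
| $G,\ \mu$ | distribution and mean of the rates |
| $H,\ A$ | distribution function of the delays, and $A(s)=\int_0^sH$ |
| $C(t)$ | number of centres opened by time $t$ |
| $Q(t)$ | capacity, $\mu A(1)C(t)$ |
| $\Delta,\ \Gamma$ | expected excess capacity and expected shortfall |

## 2 Model and decision set up

### 2.1 Model and policies

Centres $c=1,2,\dots$ have rates $\lambda_c\sim G$ and delays $d_c\sim H$, all independent. Throughout, $G$ has mean $\mu>0$ and finite moments of all orders. A centre opened at time $u_c$ recruits as a Poisson process of rate $\lambda_c$ from time $u_c+d_c$. Let $N_c(s)$ be its number of recruits within time $s$ of opening. The processes $N_c$ are independent and identically distributed, with $\mathbb EN_c(s)=\mu A(s)$. The case of *no delays* is $H\equiv1$, $A(s)=s$.

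A *policy* is a sequence $u_1\le u_2\le\cdots$ in $[0,1)\cup\{\infty\}$ of stopping times for the centre-level data, possibly randomised. Thus $u_c$ is determined by the randomisation and by what has been seen at centres $1,\dots,c-1$. We require $C(t)<\infty$ for $t<1$. A policy is *on time* if $\mathbb P\{N(1)\ge n\}=1$.

For minimax statements we fix the shape of $G$ and rescale it, so that $\mu$ ranges over an interval $I=[\mu_1,\mu_2]$ with $0<\mu_1<\mu_2$. We call this a *scale family*. In the lower bounds a policy may know the shape and the interval, which can be arbitrarily short.

### 2.2 Cost

All centres cost the same. Minimising their expected number is therefore the same as minimising the *excess* $\Delta$, where

$$\Delta=\mathbb EQ(1)-n,\qquad \Gamma=\mathbb E\{n-N(1)\}_+ .$$

On-time policies have $\Gamma=0$. Our lower bounds also cover $\Gamma=o(\sqrt n)$. Allowing a fixed probability of failure would not give a useful problem, since a policy could then save a fixed fraction of its cost by abandoning the trial at random.

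**Lemma 1.** *If $\Delta<\infty$, then*

$$\Delta=\mathbb E\{N(1)-n\}+\frac1{A(1)}\int_0^1\mathbb E\{Q(1)-Q(t)\}\,H(1-t)\,dt. \tag{1}$$

*Moreover, uniformly over a scale family,*

$$\mathbb E\{n-Q(1)\}_+\le\Gamma+K\sqrt n,\qquad \mathbb E\{Q(1)-n\}_+\le\Delta+\Gamma+K\sqrt n. \tag{2}$$

*Proof.* Since $N_c$ is independent of $u_c$,

$$\mathbb EN(1)=\mu\,\mathbb E\sum_{u_c<1}A(1-u_c)=\frac1{A(1)}\int_0^1\mathbb EQ(t)H(1-t)\,dt,$$

which gives (1). Next, $N(1)\le\sum_{c\le C(1)}N_c(1)$. When $Q(1)<n$ it follows that

$$n-Q(1)\le\{n-N(1)\}_++\max_{i\le n/\{\mu A(1)\}}\Big|\sum_{c\le i}\{N_c(1)-\mu A(1)\}\Big|.$$

Doob's inequality gives the first part of (2), and the second follows from the definition of $\Delta$. ∎

The two terms in (1) are the cost of opening too many centres and the cost of opening them too late.

### 2.3 A safety net

Each rule below is capped at $n^2$ centres before time $1-1/n$ and then ends with the following step. At time $1-2^{-j}/n$, for $j=0,1,\dots$, open $8^jn^4$ further centres if the target has not yet been reached. The proofs show that this step is used with negligible probability.

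**Lemma 2.** *Suppose that $H(s)\ge ks$ on $[0,1]$. A policy ending with the safety net is on time. Given that the net is used, it opens at most $Kn^4$ centres on average.*

*Proof.* A new centre recruits within time $s\le1$ with probability at least $ks^2$. The number of stage-$j$ centres that recruit before stage $j+1$ is therefore binomial with mean at least $k2^jn^2$. It is below $n$ with probability at most $\exp(n-k2^jn^2)$. These bounds, multiplied by $8^j$, have a sum that is bounded in $n$. ∎

## 3 Asymptotic analysis and methodology

In Sections 3.1 and 3.2 there are no delays and the trial is reviewed at the times $i/n$. Fix a sequence $h\asymp n^{1/40}$, and let $\epsilon$ be $h^{-3}$ rounded up to a multiple of $1/n$. These choices are made for convenience in the proofs.

### 3.1 A known rate

Suppose that every centre has the known rate $\mu$. At time $t$ the forecast of $N(1)$, if no more centres are opened, is $N(t)+\mu C(t)(1-t)$. Its standard deviation is close to $\sqrt{n(1-t)}$.

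**Rule 1.** At each review $t\in[0,1-\epsilon]$, open the fewest centres that make

$$N(t)+\mu C(t)(1-t)\ \ge\ n+\sqrt{n(1-t)}+\sqrt n/h .$$

**Theorem 1.** *Suppose that there are no delays.*

1. *If every rate equals $\mu$, then Rule 1 is on time and $\Delta/\sqrt n\to2$.*
2. *For any $G$, every sequence of policies with $\Gamma=o(\sqrt n)$ has $\liminf\Delta/\sqrt n\ge2$, even if the policies know $G$.*

With the same known rate, a fixed design with excess $2\sqrt n$ misses the deadline with limiting probability $1-\Phi(2)\approx0.023$. Adaptation removes this risk at asymptotically the same expected excess.

### 3.2 Unknown rates

Define the exposure so far, the exposure committed up to the deadline, and the estimated mean rate by

$$T(t)=\int_0^tC(s)\,ds,\qquad D(t)=\sum_{u_c\le t}(1-u_c),\qquad \widehat\mu(t)=\frac{\max\{N(t),1\}}{T(t)}.$$

The forecast of $N(1)$ is $\widehat\mu(t)D(t)$. For centres opened together, the corrected interval of Mountain and Sherlock (2019) corresponds to a variance of $N(t)(1-t)/t^2$. In a trial that is roughly on course this is close to $n\rho(t)$, where

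$$\rho(t)=(1-t)/t .$$

To gain one expected recruit at time $t$, the sponsor must buy capacity $1/(1-t)$. This *price* equals $q\{\rho(t)\}$, where $q(\rho)=1+1/\rho$.

Whether to buy one more unit now is an optimal stopping problem. Let $X(r)$ be a Brownian motion whose index $r$ runs down from $\rho$ to $0$, with $X(\rho)=x$. A *stopping rule* is a variable $\sigma\in[0,\rho]$ such that $\rho-\sigma$ is a stopping time. Put

$$v(x,\rho)=\frac1\rho\,\psi\Big(\frac x{\sqrt\rho}\Big),\qquad \psi(y)=\begin{cases}1,&y\le1,\\ y\phi(y)/\phi(1),&y>1,\end{cases}$$

and, for $0<\delta<\rho$,

$$w_\delta(x,\rho)=\inf_\sigma\mathbb E\big[q(\sigma)1\{\sigma>\delta\}+v\{X(\delta),\delta\}1\{\sigma\le\delta\}\big]. \tag{3}$$

Define

$$b_\delta(\rho)=\sup\{x:w_\delta(x,\rho)=q(\rho)\},\qquad b(\rho)=\lim_{\delta\downarrow0}b_\delta(\rho),\qquad z(\rho)=b(\rho)/\sqrt\rho .$$

Finally, let $B$ be a standard Brownian motion on $[0,\infty)$, let $S(\rho)=\sup_{r\ge\rho}\{b(r)-B(r)\}$ with $b(0)=0$, and set

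$$\kappa=\mathbb E\Big[S(0)+\int_0^\infty\frac{S(0)-S(\rho)}{\rho^2}\,d\rho\Big]. \tag{4}$$

Neither $z$ nor $\kappa$ involves any parameter of the trial.

**Lemma 3.** *The function $z$ is well defined, finite and non-increasing. It satisfies $z(\rho)\uparrow1$ as $\rho\downarrow0$ and $z(\rho)\sim-\sqrt{2\log\rho}$ as $\rho\to\infty$. Moreover $2\sqrt\pi\le\kappa<\infty$.*

**Rule 2.** Open $\lceil n/h\rceil$ centres at time $0$. At each review $t<\epsilon$, raise $C(t)$ to $\lfloor nT(t)/\{\sqrt{N(t)}+h\}^2\rfloor$ if it is smaller. At each review $t\in[\epsilon,1-\epsilon]$, open the fewest centres that make

$$\widehat\mu(t)D(t)\ \ge\ n+z\{\rho(t)\}\sqrt{n\rho(t)}+\sqrt n/h . \tag{5}$$

The following is our main result.

**Theorem 2.** *Suppose that there are no delays.*

1. *For every $G$, Rule 2 is on time and $\Delta/\sqrt n\to\kappa$. The convergence is uniform over any scale family.*
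2. *For any scale family, every sequence of policies with $\sup_{\mu\in I}\Gamma=o(\sqrt n)$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{\mu\in I}\ \Delta/\sqrt n\ \ge\ \kappa .$$

Rule 2 uses only pooled counts, whereas the lower bound allows centre-level data and knowledge of the shape of $G$. Once the mean rate has to be learnt, variation between centres therefore costs nothing more at this order, and modelling it gains nothing. Learning the mean does have a cost, since $\kappa\ge2\sqrt\pi>3.54$.

Early in the trial $z$ is negative, so the rule accepts a forecast that is below the target. Refusing to do so changes the order of the cost.

**Proposition 1.** *Suppose that there are no delays, and fix a scale family. Consider on-time policies that open $m_n$ centres at time $0$, open no more before time $t_n$, and then make $\widehat\mu(t_n)D(t_n)\ge n$. Here $m_n$ and $t_n\in(0,1)$ are deterministic and $m_nt_n\to\infty$. Whatever is done afterwards, $\sup_{\mu\in I}\Delta\ge kn^{2/3}$ for all large $n$.*

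### 3.3 Random start-up delays

Now suppose that $H$ is known and continuous, with

$$H(s)/s\to\nu\in(0,\infty)\quad\text{as }s\downarrow0. \tag{6}$$

Uniform and exponential delays are examples. Information about $\mu$ then grows initially as $t^2$ instead of $t$, and the cost of waiting for it dominates. Take $\iota\asymp(\log n)^{-1/8}$ and $t_0\asymp n^{-1/2}(\log n)^{5/4}$. Let $s_j=t_0(1+\iota)^j$ for $0\le j\le J$, where $J$ is the last index with $s_J\le\iota$.

**Rule 3.**

1. Open $m_1=\lceil n/\log n\rceil$ centres at time $0$. Count those that have recruited by time $t_0$, replacing a zero count by one, and divide by $m_1A(t_0)$ to obtain $\widetilde\mu$. At time $t_0$ open a batch of $m_2=\lfloor(1-2\iota)n/\{A(1)\widetilde\mu\}\rfloor$ centres.
2. At time $t_0+s_j$, let $\widehat\mu_j$ be the number of recruits from this batch divided by $m_2A(s_j)$, truncated to $[\widetilde\mu/2,2\widetilde\mu]$. Raise the total number of centres, if it is smaller, to
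$$\Big\lfloor\frac{n(1-y_j)}{A(1)\widehat\mu_j}\Big\rfloor,\qquad\text{where}\quad y_j=(1+3\iota)\sqrt{\frac{2A(1)\log(1/s_j)}{nA(s_j)}}.$$
3. At time $t_0+s_J$, after step 2, open the fewest centres that make $\widehat\mu_J\sum_cA(1-u_c)\ge n+\sqrt n\log n$.

**Theorem 3.** *Suppose that $H$ is continuous and satisfies (6). Fix a scale family and put*

$$\kappa_H=\frac{H(1)}3\sqrt{\frac2{\nu A(1)}}.$$

1. *Rule 3 is on time, and $\sup_{\mu\in I}\Delta\le\{\kappa_H+o(1)\}\sqrt n(\log n)^{3/2}$.*
2. *If a sequence of policies has $\sup_I\Gamma=O(\sqrt n)$ and $\sup_I\Delta\le n^{1/2+o(1)}$, then $\Delta\ge\{\kappa_H-o(1)\}\sqrt n(\log n)^{3/2}$ at every interior point of $I$.*

*In particular, the minimax excess of on-time policies is asymptotic to $\kappa_H\sqrt n(\log n)^{3/2}$.*

For delays that are uniform on $[0,d]$ with $d\le1$, the constant is $\kappa_H=\frac23\sqrt{d/(2-d)}$.

## 4 Discussion

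A low interim probability of success need not call for more centres. That probability assumes that nothing further will be done, whereas the sponsor can act later with better information. Lemma 3 and Theorem 2 quantify how far the forecast should be allowed to lag.

For a sense of scale, the default scenario of Mountain and Sherlock (2019) has 150 centres expected to recruit 800 patients. With $n=800$, the leading term of the excess corresponds to about 11 additional centres for a known common rate, and to at least about 19 for unknown rates.

These figures only evaluate asymptotic formulae. We have not run simulations or computed $z$ and $\kappa$ numerically, although (3) lends itself to backward induction. The tuning sequences would need calibrating before use in a trial, and the relative error terms in Theorem 3 decay only as powers of $\log n$.

The model is also idealised. Certain completion relies on an unlimited pool of centres. Without the safety net, each rule has the same asymptotic excess and a negligible probability of being late. The lower bounds remain true if the pool is limited or reviews are less frequent, since such constraints only reduce the class of policies. Running costs, centre closures, decaying rates and a fixed minimum start-up time are not covered. Theorem 3 shows that changes to the model can alter even the order of the cost, so each needs its own analysis.

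# Appendices

Appendix A solves the limiting Brownian problem and proves Lemma 3. Appendices B and C prove the lower and upper bounds in Theorems 1 and 2. Appendices D and E prove Proposition 1 and Theorem 3.

## A The Brownian problem and proof of Lemma 3

The index $r$ runs down from $R$ to $0$. Let $M$ be a Brownian motion in this direction, in any right-continuous filtration, with $M(R)=0$, and let $X=x+M$. The price $p$ is either $q$ or $q_0(r)=1/r$.

We read $\sigma=0$ as never stopping and set $\sup\emptyset=0$ when defining stopping rules. A rule is *safe* if $X(0)\ge0$ on $\{\sigma=0\}$. Its *cost* is $\mathbb E[p(\sigma);\sigma>0]$.

### A.1 A bound for safe rules

**Lemma 4.** *Let $f(x,r)\le p(r)$, and suppose that $f\{X(r),r\}$ is a bounded submartingale on each $[\delta,R]$, $\delta>0$. Suppose also that $f(y\sqrt r,r)\le Kr^{-1}(1+y_+^2)\Phi(-y)$ for $r\le1$. Then, for every safe $\sigma$ and $0<\delta\le R$,*

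$$\mathbb E[f\{X(\delta),\delta\};\sigma\le\delta]\le\mathbb E[p(\sigma);0<\sigma\le\delta].$$

*In particular, the cost of $\sigma$ is at least $f(x,R)$.*

*Proof.* Assume that the right side is finite. By optional stopping, for $r<\delta$ the left side is at most

$$\mathbb E[p(\sigma);r<\sigma\le\delta]+\mathbb E[f\{X(r),r\};\sigma\le r].$$

Put $Y=X(r)/\sqrt r$ and $F(r)=\mathbb P(0<\sigma\le r)$. Because $\sigma$ is safe,

$$\mathbb E[\Phi(-Y);\sigma\le r]=\mathbb P\{X(0)<0,\ \sigma\le r\}\le F(r).$$

Splitting at $Y=2\sqrt{\log(1/r)}$ gives, as $r\downarrow0$,

$$\mathbb E[f\{X(r),r\};\sigma\le r]\le Kr^{-1}\log(1/r)F(r)+o(1).$$

Now $\int_0^\delta F(r)r^{-2}dr\le\mathbb E[1/\sigma;0<\sigma\le\delta]<\infty$, whereas $1/\{r\log(1/r)\}$ is not integrable at $0$. Hence $r^{-1}\log(1/r)F(r)\to0$ along some sequence $r\downarrow0$, which proves the lemma. ∎

The function $v$ is continuously differentiable, with locally bounded second derivative in $x$. It solves $v_r=v_{xx}/2$ for $x>\sqrt r$ and equals $1/r$ for $x\le\sqrt r$. By Itô's formula, $v\{X(r),r\}$ is a submartingale. Since $y\phi(y)\le(1+y^2)\Phi(-y)$, Lemma 4 applies to $v$ with either price.

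The *square-root rule* $\sigma=\sup\{r:X(r)<\sqrt r\}$ is safe. Until it stops, $v\{X(r),r\}$ is a non-negative local martingale, so its $q_0$-cost is at most $v(x,R)$. By Lemma 4 that cost equals $v(x,R)$.

### A.2 The threshold

Problem (3) has a finite horizon and bounded continuous stopping and terminal costs, with $v(\cdot,\delta)<q(\delta)$. We use the following standard facts (Peskir and Shiryaev, 2006, Section 2). The value $w_\delta$ is continuous. The process $w_\delta\{X(r),r\}$ is a submartingale. It is optimal to stop on first entering $\{w_\delta=q\}$, or at $\delta$ if this set is not reached.

Since $w_\delta$ is non-increasing in $x$, the stopping set is $\{x\le b_\delta(r)\}$. Since $v\le q$ and $v\{X(r),r\}$ is a submartingale, $w_\delta$ increases as $\delta\downarrow0$. So does $b_\delta$, and therefore $b$ exists. Lemma 4 gives

$$w_\delta(x,R)\le\text{the }q\text{-cost of any safe rule}. \tag{7}$$

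By Brownian scaling, for $0<\theta<1$ we have $y\sqrt\rho\le b_{\theta\rho}(\rho)$ exactly when

$$\mathbb E\big[(\rho+1/\sigma)1\{\sigma>\theta\}+v\{X(\theta),\theta\}1\{\sigma\le\theta\}\big]\ge\rho+1\quad\text{for all }\sigma, \tag{8}$$

where now $R=1$ and $X(1)=y$. The left side minus the right side is non-increasing in $\rho$. Letting $\theta\downarrow0$ shows that $z$ is non-increasing. Below, $\tau=1-\sigma$ is the elapsed time and $W(s)=X(1-s)-y$.

*Behaviour at zero.* If $x>\sqrt\rho$, the square-root rule has $q$-cost at most $1+v(x,\rho)<q(\rho)$. By (7), $z\le1$.

Conversely, let $0<y<1$, $d=(1-y)/2$ and $\theta<1/2$. Let $\tau'$ be the first time at which $|W|=d$, truncated at $d^2$. Up to time $\tau'$ we have $X(r)\le\sqrt r$, so $v=1/r$. On $\{\tau>\tau'\}$ the conditional cost is at least the value of $v$ at time $\tau'$. As $1/(1-s)\ge1+s$, the left side of (8) is at least

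$$\rho+1+\mathbb E(\tau\wedge\tau')-\rho\,\mathbb P(\tau>\tau').$$

Also $2\mathbb E(\tau\wedge\tau')=\mathbb E\{\tau\wedge\tau'+W(\tau\wedge\tau')^2\}\ge d^2\mathbb P(\tau>\tau')$. Thus (8) holds when $\rho\le d^2/2$, and $z(0+)=1$.

*Behaviour at infinity.* Let $y=-a<0$ and $\theta\le1/(\rho+2)$. If $\sigma$ has not stopped before $\theta$, continue it by the square-root rule. The resulting rule is safe, and the left side of (8) equals

$$\mathbb E[\rho1\{\sigma>\theta\}+1/\sigma;\ \sigma>0]\ \ge\ \rho+1+\mathbb E\tau-(\rho+2)\mathbb P(\sigma=0).$$

On $\{\sigma=0\}$ we have $W(1)\ge a$. Optional stopping gives

$$1=\mathbb E\big[\cosh\{aW(\tau)\}e^{-a^2\tau/2}\big]\ge1-\tfrac12a^2\mathbb E\tau+\mathbb P(\sigma=0)(\cosh a^2-1)e^{-a^2/2}.$$

Hence (8) holds whenever $2a^{-2}(\cosh a^2-1)e^{-a^2/2}\ge\rho+2$. This shows that $z$ is finite and that $z(\rho)\ge-\{1+o(1)\}\sqrt{2\log\rho}$.

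For the reverse inequality, fix $\eta\in(0,1)$, wait until $r=\eta$, and then use the square-root rule. If $X(\eta)\ge2$, this never stops with conditional probability at least $1/2$. Its cost, scaled as in (8), is therefore at most

$$\rho-\tfrac12\rho\,\Phi\{(y-2)/\sqrt{1-\eta}\}+1/\eta .$$

For $y=-(1-\eta)\sqrt{2\log\rho}$ and large $\rho$, this is less than $\rho+1$, so (7) gives $z(\rho)\le y$. The claims about $z$ follow. In particular,

$$|b(\rho)|\le K\sqrt{\rho\log(2+\rho)}. \tag{9}$$

### A.3 Optimal controls

A *control* is an adapted process $U(r)$ that does not decrease as $r$ decreases, and that satisfies $U(0)=U(0+)$ and $U(0)+M(0)\ge0$. Its cost is

$$\mathcal J^p_R(U)=\mathbb E\Big[p(R)U(0)+\int_0^R\frac{U(0)-U(r)}{r^2}\,dr\Big].$$

**Lemma 5.**

1. *Every control has $\mathcal J_1^{q_0}(U)\ge2$, with equality for $U(\rho)=\sup_{\rho\le r\le1}\{\sqrt r-M(r)\}$.*
2. *The cost $\mathcal J_R^q$ is minimised by $U^R(\rho)=\sup_{\rho\le r\le R}\{b(r)-M(r)\}$.*

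*Proof.* Both displayed processes are controls, since both boundaries tend to zero with $r$. For any control and any $y\in\mathbb R$, the rule $\sigma_y=\sup\{r:U(r)>y\}$ is safe for $X=y+M$. Writing $U(0)$ and $U(0)-U(r)$ as integrals over the level $y$ gives

$$\mathcal J^p_R(U)=\int_{\mathbb R}\big\{\mathbb E[p(\sigma_y);\sigma_y>0]-p(R)1\{y<0\}\big\}\,dy. \tag{10}$$

Fubini's theorem applies because $U(0)\ge-M(0)$.

For Part 1, Section A.1 shows that (10) is at least

$$\int_{\mathbb R}[\psi(y)-1\{y<0\}]\,dy=1+\int_1^\infty\frac{y\phi(y)}{\phi(1)}\,dy=2 .$$

For the stated control every $\sigma_y$ is the square-root rule, so equality holds.

For Part 2, the rules belonging to $U^R$ are $\sigma_y^*=\sup\{r:y+M(r)<b(r)\}$. Let $\sigma_y^\delta=\sup\{r>\delta:y+M(r)\le b_\delta(r)\}$, which is optimal in (3). Since $b_\delta\uparrow b$, for all $y'<y$ we have

$$\sigma_y^*\le\lim_{\delta\downarrow0}\sigma_y^\delta\le\sigma^*_{y'}.$$

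The monotone function $y\mapsto\sigma_y^*$ has countably many jumps. So for almost every $y$, $\sigma_y^\delta\to\sigma^*_y$ almost surely, and Fatou's lemma gives

$$\mathbb E[q(\sigma_y^*);\sigma_y^*>0]\le\lim_{\delta\downarrow0}w_\delta(y,R).$$

By (7), $U^R$ minimises the integrand in (10) for almost every $y$. ∎

### A.4 The constant

The process $B(r)=M(r)-M(0)$ is a standard Brownian motion in increasing $r$. Put $S^R(\rho)=\sup_{\rho\le r\le R}\{b(r)-B(r)\}$. Then $U^R=S^R-M(0)$, so the minimal cost is

$$j(R)=\mathbb E\Big[q(R)S^R(0)+\int_0^R\frac{S^R(0)-S^R(\rho)}{\rho^2}\,d\rho\Big].$$

For $R\ge1$, and with any boundary in place of $b$,

$$0\le S^R(0)-S^R(\rho)\le\begin{cases}S^1(0)-S^1(\rho),&\rho\le1,\\ S(0)-b(\rho)+B(\rho),&1<\rho\le R.\end{cases} \tag{11}$$

First apply this to the boundary that equals $\sqrt\rho$ for $\rho\le1$ and $-\rho^{3/4}$ for $\rho>1$. For that boundary $\mathbb ES(0)<\infty$, and the integral over $(0,1)$ has mean at most $2$ by Lemma 5. Its cost is thus bounded in $R\ge1$, and by optimality so is $j(R)$.

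It follows that $\mathbb ES(0)<\infty$ for $b$ itself. Dominated convergence, using (9), (11) and $j(1)<\infty$, gives $\kappa<\infty$ and

$$j(R)\to\kappa,\qquad \mathbb E\,\Xi_R\to\kappa\qquad(R\to\infty), \tag{12}$$

where

$$\Xi_R=S^R(1/R)+\int_{1/R}^R\frac{S^R(1/R)-S^R(\rho)}{\rho^2}\,d\rho .$$

To bound $\kappa$ below, put $y=x/\sqrt r$ and

$$f(x,r)=\Phi(-y)+2\sqrt\pi\,\phi(y)/\sqrt r+2y\phi(y)/r .$$

This solves $f_r=f_{xx}/2$ and satisfies the growth condition of Lemma 4. Maximising a quadratic in $\sqrt r$ gives

$$r\{f(x,r)-1\}\le\pi\phi(y)^2/\Phi(y)+2y\phi(y).$$

We claim that the right side is at most $1$, so that $f\le q$. With $s=-y$, the claim is that $g(s)=\Phi(-s)-\pi\phi^2/(1+2s\phi)$ is non-negative, where $\phi=\phi(s)$. We have $g(0)=g(\infty)=0$, and $g'$ has the sign of

$$\chi(s)=(2\pi-4)s\phi(1+s\phi)+2\pi\phi^2-1 .$$

For $s\le0$, $\chi\le0$ and so $g\ge0$. For $s>0$,

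$$\chi'(s)/\phi=(2\pi-4)(1-s^2)-8s\phi-(4\pi-8)s^3\phi .$$

This is positive at $0$, decreasing on $[0,1]$ and negative for $s\ge1$. As $\chi(0)=0$ and $\chi(\infty)=-1$, the function $g$ first rises and then falls on $(0,\infty)$. The claim follows.

By (9), $b(R)>-R^{3/4}$ for large $R$. The integrand in (10) for $U^R$ then vanishes below $-R^{3/4}$. Applying Lemma 4 to the other levels gives

$$j(R)\ge\int_{-R^{3/4}}^\infty f(x,R)\,dx-q(R)R^{3/4}\ge2\sqrt\pi\,\Phi(R^{1/4})-R^{-1/4}.$$

Hence $\kappa\ge2\sqrt\pi$, which completes the proof of Lemma 3. ∎

## B Proof of the lower bounds in Theorems 1 and 2

### B.1 Theorem 2, Part 2

We may work along a subsequence on which $\sup_I\Delta/\sqrt n$ tends to its lower limit, assumed finite. Fix $\mu_0$ in the interior of $I$ and $\beta>0$. Write $\lambda_c=\vartheta\ell_c$ with $\mathbb E\ell_c=\mu_0$, and give $\vartheta$ an independent gamma prior with shape and rate $\beta n$. Then $\sqrt n(\vartheta-1)\Rightarrow\xi\sim\mathsf N(0,1/\beta)$, and $\mathbb P(\vartheta\mu_0\in I)\to1$. Put

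$$L(t)=\sum_{u_c\le t}\ell_c,\qquad \overline T(t)=\int_0^tL(s)\,ds,\qquad \overline D(t)=\sum_{u_c\le t}\ell_c(1-u_c).$$

Then $\overline T(1)=\overline D(1)$, and the exposure lost through late opening is

$$\Omega=L(1)-\overline D(1)=\int_0^1\{L(1)-L(t)\}\,dt=\int_0^1\frac{\overline D(1)-\overline D(t)}{(1-t)^2}\,dt. \tag{13}$$

Given $\vartheta$, each $\ell_c$ is independent of $u_c$. As in Lemma 1,

$$\Delta+\Gamma=\mathbb E\big[\{N(1)-n\}_++\vartheta\Omega\mid\vartheta\big]. \tag{14}$$

*Tightness.* By (14) and the assumption on $\Gamma$, both $N(1)-n$ and $\Omega$ are $O_p(\sqrt n)$, and $\{n-N(1)\}_+=o_p(\sqrt n)$. By the time-change theorem for counting processes (Brémaud, 1981), $N(t)=\Pi\{\vartheta\overline T(t)\}$ for a unit Poisson process $\Pi$ independent of $\vartheta$ and the $\ell_c$. Hence $\overline D(1)=n+O_p(\sqrt n)$.

By (13), $\overline T(t)=nt+O_p(\sqrt n)$ uniformly in $t$, and $U_n(t)=\{\overline D(t)-n\}/\sqrt n$ is tight for each $t\in(0,1]$. Donsker's theorem now gives, as processes,

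$$\{N(t)-\overline T(t)\}/\sqrt n\Rightarrow W(t)+\xi t, \tag{15}$$

where $W$ is a standard Brownian motion independent of $\xi$.

*The limit is a control.* Enlarge the filtration by all the $\ell_c$. Under any policy the likelihood at time $t<1$ is proportional to $\vartheta^{N(t)}e^{-\vartheta\overline T(t)}$. Therefore

$$M_n(t)=(\beta+1)\sqrt n\,\Big\{\frac{\beta n+N(t)}{\beta n+\overline T(t)}-1\Big\}$$

is a centred and scaled posterior mean. It is a martingale with second moment at most $(\beta+1)^2/\beta$. By (15) it converges to

$$M(t)=(\beta+1)\{W(t)+\xi t\}/(\beta+t).$$

Take a further subsequence on which this convergence holds jointly with that of $U_n$ at all rational times in $(0,1]$. Extend the limit $U$ to other times by right limits.

By uniform integrability, $M$ is a martingale in the right-continuous filtration generated by $(M,U)$. It is continuous, and its quadratic variation over $[t,1]$ is $(\beta+1)r$, where $r=(1-t)/(\beta+t)$. By Lévy's characterisation, $M/\sqrt{\beta+1}$ is a Brownian motion in that filtration as $r$ runs down from $1/\beta$. Also $\{N(1)-n\}/\sqrt n\Rightarrow U(1)+M(1)$, so $U(1)+M(1)\ge0$.

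*The cost.* Integrate (14) over $\{\vartheta\mu_0\in I\}$ and use (13). Monotone functions that converge on the rationals converge almost everywhere. Skorokhod's representation, Fatou's lemma and $\mathbb EM(1)=0$ therefore give

$$\liminf\ \sup_I\frac\Delta{\sqrt n}\ \ge\ \mathbb E\Big[U(1)+\int_0^1\frac{U(1)-U(t)}{(1-t)^2}\,dt\Big]. \tag{16}$$

The right side is finite, so $U$ has no jump at $t=1$. Thus $U/\sqrt{\beta+1}$, indexed by $r$, is a control in the sense of Section A.3.

Since $1/(1-t)=q(r)/(\beta+1)$, the right side of (16) is $(\beta+1)^{-1/2}$ times the cost $\mathcal J^q_{1/\beta}$ of this control. By Lemma 5 it is at least $(\beta+1)^{-1/2}j(1/\beta)$. Letting $\beta\downarrow0$ and using (12) completes the proof. ∎

### B.2 Theorem 1, Part 2

Repeat the argument with $\vartheta\equiv1$, $\ell_c=\lambda_c$ and $M_n=(N-\overline T)/\sqrt n$. This is a martingale in the enlarged filtration, with $\mathbb EM_n(1)^2\le\mathbb EL(1)/n=O(1)$, and its limit is $W$. With $r=1-t$, the right side of (16) is $\mathcal J_1^{q_0}(U)$, which is at least $2$ by Lemma 5. ∎

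## C Proof of the upper bounds in Theorems 1 and 2

Both rules are on time by Lemma 2. We treat Rule 2 first. Throughout, $n$ is large, and all constants are uniform over a scale family.

### C.1 A coupling

Put $Z(i)=\sum_{c\le i}(\lambda_c-\mu)$, $\zeta=Z(\lfloor n/\mu\rfloor)/\sqrt n$ and $a(t)=\mu T(t)$. Then $N(t)=\Pi\{\Lambda(t)\}$, where

$$\Lambda(t)=a(t)+\int_0^tZ\{C(s)\}\,ds .$$

By the theorem of Komlós et al. (1976), there is a standard Brownian motion $W$ such that

$$\mathbb P\Big\{\sup_{y\le4n}|\Pi(y)-y-\sqrt nW(y/n)|>K\log n+x\Big\}\le Ke^{-kx}.$$

Let $\gamma=h^{1/4}$. Let $\mathcal G$ be the event that this supremum is at most $\gamma$ and that

$$|Z(i)-Z(i')|\le\gamma|i-i'|^{1/2},\qquad |W(s)-W(s')|\le\gamma(|s-s'|+1/n)^{1/2}$$

for all $0\le i,i'\le n^2$ and $s,s'\in[0,4]$. Rosenthal's inequality, Gaussian tail bounds and a union bound show that $\mathbb P(\mathcal G^c)$ is negligible. Sections C.2 and C.3 are deterministic arguments on $\mathcal G$.

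### C.2 The initial phase

As long as $\mu C\le2n$, we have $|\Lambda-a|\le K\gamma\sqrt a$. Hence $|N-a|\le K(\gamma\sqrt a+\gamma^2)$, and

$$\sqrt a+h/2\le\sqrt N+h\le\sqrt a+2h .$$

By induction over the reviews, $\mu C(t)\le n$ for $t<\epsilon$. Therefore $a(t)\le n\epsilon$, and the rule gives

$$\mu C(t)\le n-\tfrac12h\sqrt{n/\epsilon}\qquad(t<\epsilon).$$

In the other direction, the first batch ensures $a(t)\ge h^2$ once $t\ge h^3/(\mu n)$. From the next review onwards $\mu C\ge n/10$. So for $Kh^3/n\le t<\epsilon$ we have $a(t)\ge nt/20$, and at reviews

$$n-\mu C(t)\le4nh/\sqrt{a(t)}+\mu\le Kh\sqrt{n/t}.$$

Put $U_n(t)=\{\mu D(t)-n\}/\sqrt n$. Since $D=T+(1-t)C\le C$, these bounds imply

$$\int_0^\epsilon|\mu C-n|\,dt\le K\sqrt{n/h},\qquad \int_0^\epsilon|U_n|\,dt\le\frac K{\sqrt h},\qquad U_n(\epsilon-)\le-\frac h{2\sqrt\epsilon}. \tag{17}$$

### C.3 The main phase

For $t\in[\epsilon,1-\epsilon]$ define

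$$V(t)=b\{\rho(t)\}-W(t)/t-\zeta+1/h,\qquad V^*(t)=\sup_{\epsilon\le s\le t}V(s).$$

By (9), $|V|\le K\gamma/\sqrt\epsilon$. As in (13),

$$\frac{\mu C(t)-n}{\sqrt n}=U_n(t)+\int_0^t\frac{U_n(t)-U_n(s)}{(1-s)^2}\,ds. \tag{18}$$

We show by induction over the reviews that $|\mu C-n|\le h^5\sqrt n$ from time $\epsilon$ onwards. Suppose that this holds on $[\epsilon,t)$. With (17), it shows that $a(t)-nt$ and $\Lambda(t)-nt$ are $O(h^5\sqrt n)$. The increment bounds defining $\mathcal G$ and the Cauchy–Schwarz inequality then give

$$N(t)-a(t)=\sqrt n\{W(t)+t\zeta\}+O(h^3n^{1/4}). \tag{19}$$

Since $t\ge h^{-3}$ and $n\asymp h^{40}$, it follows that

$$\sqrt n\{\mu/\widehat\mu(t)-1\}=-W(t)/t-\zeta+O(h^{-4}).$$

Condition (5) is therefore $U_n(t)\ge V(t)+O(h^{-4})$. By the last part of (17), centres are opened at time $\epsilon$. Rounding changes $U_n$ by $O(n^{-1/2})$. So $U_n(t)$ equals the maximum of $V$ over the reviews in $[\epsilon,t]$, up to $O(h^{-4})$.

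Now (17) and (18) give $|\mu C(t)-n|\le K\gamma\epsilon^{-3/2}\sqrt n\le h^5\sqrt n$. The cap of $n^2$ does not bind, and the induction is complete.

The function $z\{\rho(t)\}$ is non-decreasing in $t$. Together with the increment bound for $W$, this shows that $V$ falls by at most $O(h^{-4})$ between any time and the next review. Hence $U_n=V^*+O(h^{-4})$ at reviews.

Substitute this into (18). The error $O(h^{-4})$ contributes $O(h^{-4}/\epsilon)=o(1)$. Replacing the step function by the monotone function $V^*$ contributes $O(\gamma\epsilon^{-5/2}/n)=o(1)$. The integral over $[0,\epsilon)$ is $o(1)$ by (17). Thus, uniformly on $\mathcal G$,

$$\frac{\mu C(1-\epsilon)-n}{\sqrt n}=V^*(1-\epsilon)+\int_\epsilon^{1-\epsilon}\frac{V^*(1-\epsilon)-V^*(t)}{(1-t)^2}\,dt+o(1). \tag{20}$$

Equation (19) also holds at $t=1-1/n$, where $a(t)=\mu D(1-\epsilon)+O(1)$. Since $b\ge0$ near zero,

$$\frac{N(1-1/n)-n}{\sqrt n}\ge\frac1h-K\gamma\sqrt\epsilon-O(h^{-4})>0 .$$

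So the safety net is not used on $\mathcal G$.

### C.4 Expectations

By time inversion, $B\{\rho(t)\}=W(t)/t-W(1)$ defines a standard Brownian motion. With $R=(1-\epsilon)/\epsilon$, the right side of (20) is

$$\Xi_R-W(1)-\zeta+o(1).$$

Here $W(1)$ and $\zeta$ have mean zero, and all three variables have second moments bounded by a power of $n$. By the cap and Lemma 2, $\mathcal G^c$ contributes $o(1)$ to the expected cost. Now (12) gives $\Delta/\sqrt n\to\kappa$.

For Rule 1 there is no initial phase and $Z\equiv0$. The forecast is $\mu D+N-a$. Section C.3 therefore applies on $[0,1-\epsilon]$, with $V(t)=\sqrt{1-t}-W(t)+1/h$. By monotone convergence, $\Delta/\sqrt n$ tends to the cost of the control in Part 1 of Lemma 5, which is $2$. ∎

## D Proof of Proposition 1

If $\Delta\ge n^{2/3}$ at $\mu_2$, there is nothing to prove. Otherwise $\mu_2m_n\le n+n^{2/3}$, so $\mu_1m_n\le(1-k)n$. Work at $\mu_1$. By (1), $\mathbb EQ(1)\ge n$, and then

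$$\Delta\ge knt_n .$$

Put $a=\mu_1m_nt_n$, so that $a\to\infty$ and $a\le nt_n$. The count $N(t_n)$ has mean $a$ and variance at least $a$. The third absolute central moments of its summands total $O(a)$. By the Berry–Esseen theorem, $N(t_n)\le a-\sqrt a$ with probability at least $0.1$ for large $n$. On this event

$$Q(1)\ge\mu_1D(t_n)\ge\frac{na}{a-\sqrt a}\ge n+\sqrt{n/t_n}.$$

By (2),

$$\Delta\ge0.1\sqrt{n/t_n}-K\sqrt n .$$

Use the first bound on $\Delta$ when $t_n\ge n^{-1/3}$ and the second otherwise. ∎

## E Proof of Theorem 3

Write $\mathcal R_n=\sqrt n(\log n)^{3/2}$. By (6), $A(s)\sim\nu s^2/2$. Also $\mathbb EN_c(s)^2\le\mu A(s)(1+Ks)$. The constant arises from

$$\frac{H(1)}{A(1)}\,n\,\sqrt{\frac{2A(1)}{\nu n}}\int_{n^{-1/2}}^1\frac{\sqrt{2\log(1/s)}}s\,ds=\kappa_H\mathcal R_n. \tag{21}$$

### E.1 Proof of Part 1

The rule is on time by Lemma 2. We use two tail bounds for independent variables $\xi_i$. If they are non-negative, then

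$$\mathbb P\Big\{\sum(\xi_i-\mathbb E\xi_i)\le-x\Big\}\le\exp\Big(-\frac{x^2}{2\sum\mathbb E\xi_i^2}\Big). \tag{22}$$

This follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$. The same proof applies to adapted variables, with conditional means and deterministic bounds on the conditional second moments. If the $\xi_i$ are centred and $r>2$, the inequality of Fuk and Nagaev (1971) is

$$\mathbb P\Big(\sum\xi_i\ge x\Big)\le K_rx^{-r}\sum\mathbb E|\xi_i|^r+\exp\Big(-\frac{k_rx^2}{\sum\mathbb E\xi_i^2}\Big). \tag{23}$$

*The first step.* The count in step 1 is binomial, with mean $m_1\mu A(t_0)\{1+O(t_0)\}\asymp(\log n)^{3/2}$. By Chernoff's bound, $|\widetilde\mu/\mu-1|\le\iota$ except with probability $2\exp\{-k(\log n)^{5/4}\}$, which is negligible. By the cap and Lemma 2 we may ignore the exceptional event. Condition on an outcome outside it. Then

$$(1-4\iota)n\le\mu A(1)m_2\le(1-\iota)n,\qquad Q(t_0)\le n .$$

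The truncation of $\widehat\mu_j$ ensures that steps 1 to 3 open at most $Kn$ centres.

*Surplus capacity.* Put $Y_j=\widehat\mu_j/\mu-1$ and $a_j=\mu m_2A(s_j)\asymp ns_j^2$. Truncation moves $\widehat\mu_j$ towards $\mu$, so $\mathbb E|Y_j|\le Ka_j^{-1/2}$. Also $1+Y_j\ge1/3$, $\max_jy_j\to0$ and $a_jy_j^2/2\ge\log(1/s_j)$. By (22),

$$\mathbb E(-Y_j-y_j)_+\le\int_{y_j}^\infty\exp\Big\{-\frac{a_jx^2}{2(1+Ks_j)}\Big\}dx\le Ka_j^{-1/2}s_j^{1/(1+Ks_j)}\le\frac K{\sqrt n}.$$

Let $Q^-(t)$ be the capacity from steps 1 and 2 alone. Review $j$ asks for capacity $n(1-y_j)/(1+Y_j)$, up to rounding down. As $J=O\{(\log n)^{9/8}\}$,

$$\mathbb E\{Q^-(1)-n\}_+\le K(J+1)\sqrt n=o(\mathcal R_n).$$

*Lost recruitment.* After review $j$, $(n-Q^-)_+\le n(y_j+|Y_j|)+K$. Define

$$\Theta=\frac{H(1)}{A(1)}\int_0^1\{n-Q^-(t)\}_+\,dt .$$

The period before the first review contributes $O(nt_0)=o(\mathcal R_n)$ to $\mathbb E\Theta$. The period after the last review, and all the terms $|Y_j|$, contribute $O(\sqrt n\log n)$. What remains is $\{H(1)/A(1)\}n\sum_jy_j\iota s_j$. Up to a factor $1+o(1)$, this is a Riemann sum in $\log s$ for (21). Hence $\mathbb E\Theta\le\{\kappa_H+o(1)\}\mathcal R_n$.

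Before step 3,

$$\mu\sum_cA(1-u_c)=\frac1{A(1)}\int_0^1Q^-(t)H(1-t)\,dt\ge n-\Theta .$$

Step 3 takes place at time $o(1)$. It therefore adds capacity at most

$$\{1+o(1)\}\Theta+K\sqrt n\log n+Kn|Y_J| .$$

Since $n\mathbb E|Y_J|=O(\sqrt n/\iota)$, the excess from steps 1 to 3 is at most $\{\kappa_H+o(1)\}\mathcal R_n$.

*The safety net.* By (23) with arbitrarily large $r$, we have $Y_J\le\log n/(4\sqrt n)$ except with negligible probability. In that case $\mu\sum_cA(1-u_c)\ge n+\frac12\sqrt n\log n$. Moving the deadline to $1-1/n$ changes the left side by $O(1)$.

Now remove the conditioning on step 1. Given the complete histories of the earlier centres, the count of centre $c$ by time $1-1/n$ has mean $\mu A\{(1-1/n-u_c)_+\}$ and bounded second moment. Applying the adapted form of (22) to the first $Kn$ centres shows that $\mathbb P\{N(1-1/n)<n\}$ is negligible. By Lemma 2 the net adds $o(1)$ to $\Delta$. All bounds are uniform over $I$. ∎

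### E.2 Proof of Part 2

Fix an interior point $\mu_0$ of $I$ and $\eta\in(0,1/4)$. Write the rates as $\vartheta\ell_c$ with $\mathbb E\ell_c=\mu_0$, and denote probabilities by $\mathbb P_\vartheta$. For $t\in[n^{-1/2+\eta},n^{-\eta}]$ put

$$a=\frac{nA(t)}{A(1)},\qquad y=y(t)=(1-\eta)\sqrt{\frac{2\log(1/t)}a},\qquad m=\Big\lceil\frac{n(1-y)}{\mu_0A(1)}\Big\rceil .$$

Then $y\to0$ uniformly in $t$. We claim that, for large $n$ and all such $t$,

$$\mathbb P_1\{C(t)\ge m\}<\eta. \tag{24}$$

The event $\{C(t)\ge m\}$ is determined by the randomisation and by $\ell_c$, $d_c$ and $\{N_c(s):s\le t\}$ for $c\le m$. Let $\vartheta=1+(1+\eta)y$. For these variables the log-likelihood ratio of $\vartheta$ against $1$ is

$$\log\vartheta\sum_{c\le m}N_c(t)-(\vartheta-1)\sum_{c\le m}\ell_c(t-d_c)_+ .$$

Under $\mathbb P_1$ the two sums have the same mean, which is at most $a$, and each has variance $O(a)$. The log-likelihood ratio therefore has mean at least $-(1-\eta^2)^2\log(1/t)$ and variance $O(\log n)$. By Chebyshev's inequality it exceeds $-(1-\eta^2)\log(1/t)$ with probability tending to one, uniformly in $t$. So if (24) fails,

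$$\mathbb P_\vartheta\{C(t)\ge m\}\ge\tfrac12\eta\,t^{1-\eta^2}.$$

On this event, under the mean rate $\vartheta\mu_0\in I$, the capacity exceeds $n$ by at least

$$n\{\vartheta(1-y)-1\}\ge\tfrac12\eta ny\ge k\sqrt n/t .$$

By (2), the excess at $\vartheta\mu_0$ is then at least $k\sqrt n\,t^{-\eta^2}-K\sqrt n\ge kn^{1/2+\eta^3}$. This contradicts the assumption on $\sup_I\Delta$, and proves (24).

At $\mu_0$ we have $Q(1)-Q(t)\ge\{n-Q(t)\}_+-\{n-Q(1)\}_+$. So (24) and (2) give

$$\mathbb E\{Q(1)-Q(t)\}\ge(1-\eta)ny(t)-K\sqrt n .$$

Substituting into (1),

$$\Delta\ge(1-\eta)\frac{H(1-n^{-\eta})}{A(1)}\,n\int_{n^{-1/2+\eta}}^{n^{-\eta}}y(t)\,dt-K\sqrt n .$$

The calculation in (21) now gives

$$\liminf\Delta/\mathcal R_n\ge(1-\eta)^2\{(1-2\eta)^{3/2}-(2\eta)^{3/2}\}\,\kappa_H .$$

Letting $\eta\downarrow0$ proves Part 2. The argument holds along any subsequence, so together with Part 1 it gives the minimax statement. ∎
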